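# Robust Strictly Positive Real Synthesis under Non-Repeated Structured Uncertainty: the Order of the Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** A stable plant of order $n$ is connected to $r$ non-repeated real gains and to full square dynamic blocks of sizes $k_1,\dots,k_f$. Suppose that it passes the multiplier test, or $D,G$-scaling test, at every frequency. We determine the worst-case order of a rational multiplier, up to factors depending only on the uncertainty structure. Put $\nu=2r+\sum k_i-\max k_i$. If $\nu\le2$, order $O(n)$ suffices, however small the margin. If $\nu\ge3$, there is no bound in terms of $n$ alone: for large $n$ and small normalized margin $\varepsilon$, the worst-case order is $\Theta(n\log^2(1/\varepsilon))$. The upper bound holds for every homogeneous linear matrix inequality of fixed size and normalized margin $\varepsilon$ whose coefficients are bounded rational functions of degree $n$ in one real variable.

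**Keywords** Robust Stability, Strict Positive Realness, Multipliers, Structured Singular Value, Rational Approximation

&nbsp;

Passivity arguments prove the stability of an uncertain loop by finding filters that make its known part strictly positive real (SPR) [1]. The search for filters that serve a whole family of systems arose in adaptive identification [2,3]. It also underlies $\mu$-analysis, where the filters are the $D$- and $G$-scalings [4,5]. At a single frequency, finding a multiplier is a small convex problem. A state-space certificate or a controller design, however, needs a rational multiplier, and its size grows with the order of that multiplier. This raises the following question:

*Suppose that a plant of order $n$ has a multiplier at each frequency. Does it have a rational multiplier whose order is bounded in terms of $n$? If not, how fast must the order grow as the margin shrinks?*

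For one real gain this is the synthesis problem for a polynomial segment. Yu and Wang [6] treated segments of order six, and Yu, Wang and Ackermann [7] treated arbitrary order. A stable segment has a common SPR numerator of its own order; another proof is given in [8]. Ellipsoidal families have filters of order less than $2n$ [9]. For monic interval families, a numerator of order $n$ is guaranteed exactly when $n\le9$ [10]. Multilinear families, which arise from several real gains, are named as a further goal in [11]. For general structures, approximation arguments show that some finite order suffices [12,13,14]. We know of no earlier determination of that order.

This paper answers both parts of the question for every combination of non-repeated real gains and full square dynamic blocks. Set aside one largest dynamic block, if there is any. A bound in terms of $n$ exists exactly when what remains is one real gain alone, or at most two dynamic channels. Thus there is such a bound for three scalar dynamic blocks and for two $2\times2$ blocks. There is none for two real gains, for four scalar dynamic blocks, or for two $3\times3$ blocks.

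We write $j=\sqrt{-1}$, $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ and $\operatorname{He}X=(X+X^*)/2$. The set of real rational functions with no pole on $\bar{\mathbb R}$ is denoted by $\mathcal R$. The letter $C$ denotes positive constants that depend only on the structure, or on the dimensions of the matrix inequality considered. Its value may change from line to line.

**Definition 1** A *structure* $(r;k_1,\dots,k_f)$ divides $m=r+\sum k_i$ channels into $r$ real gains and $f$ dynamic blocks. Its *index* is
$$\nu=2r+\sum k_i-\max k_i,$$
where the maximum is $0$ if $f=0$. Let $\mathcal L$ be the real vector space of matrices
$$W=\operatorname{diag}(w_1,\dots,w_r,\;w_{r+1}I_{k_1},\dots,w_{r+f}I_{k_f}),$$
with $w_i\in\mathbb C$ for $i\le r$ and $w_i\in\mathbb R$ for $i>r$. We call $W\in\mathcal L$ a *multiplier* of $A\in\mathbb C^{m\times m}$ if
$$\operatorname{He}W\succ0,\qquad \operatorname{He}(WA)\succ0.$$
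We call it a *weak multiplier* if both inequalities hold with $\succeq$.

**Definition 2** A *plant* is a stable, proper, real rational $m\times m$ matrix $H(s)$. Its order is its McMillan degree.

(i) $H$ is *admissible* if $H(j\omega)$ has a multiplier for every $\omega\in\bar{\mathbb R}$.

(ii) A *rational multiplier* of $H$ is a real rational $W(s)$ such that $W(j\omega)$ is finite and is a multiplier of $H(j\omega)$ for every $\omega\in\bar{\mathbb R}$. Its order is $\sum\deg w_i$.

(iii) The *margin* of an admissible $H$ is the largest $\varepsilon$ such that, for every $\omega$, some $W\in\mathcal L$ satisfies
$$\|W\|\le1,\qquad \operatorname{He}W\succeq\varepsilon I,\qquad \operatorname{He}(WH(j\omega))\succeq\varepsilon\|H\|_\infty I.$$
It is positive by compactness.

(iv) $N(n,\varepsilon)$ is the supremum of the least order of a rational multiplier, taken over all admissible plants of order at most $n$ and margin at least $\varepsilon$.

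Admissibility is the usual test for stability of $H$ in negative feedback with nonnegative constant gains and stable passive time-invariant blocks. The following standard facts connect it with SPR synthesis and with scalings.

**Property 1** (i) A rational multiplier factors as $W(s)=Q(-s)P(s)$, where $P$ and $Q$ are diagonal, biproper, stable and stably invertible, and agree on the dynamic blocks. Both $PQ^{-1}$ and $PHQ^{-1}$ are then SPR: they are stable, and their Hermitian parts are positive definite on $j\bar{\mathbb R}$.

(ii) If $A=(I-M)(I+M)^{-1}$ and $W=D+jG$ with $D,G$ real diagonal, then
$$(I+M)^*\operatorname{He}(WA)(I+M)=D-M^*DM-j(GM-M^*G).\tag{1}$$

Part (i) follows by separating the zeros and poles of each $w_i$, whose winding number is zero. Part (ii) follows by expansion.

For example, take one real gain and $H=b/a$, with $a,b$ monic Hurwitz polynomials of order $n$. Admissibility then means that the segment from $a$ to $b$ is stable. A common SPR numerator $c$ gives the multiplier $a/c$.

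Our main result is the following dichotomy.

**Theorem 1** For each structure there is a constant $C$ with the following properties.

(i) If $\nu\le2$, every admissible plant of order $n\ge1$ has a rational multiplier of order at most $Cn$.

(ii) If $\nu\ge3$, then for all $n\ge C$ and $0<\varepsilon\le1/C$,
$$C^{-1}\,n\log^2\frac1\varepsilon\;\le\;N(n,\varepsilon)\;\le\;C\,n\log^2\frac1\varepsilon .$$

The upper bound in (ii) is a special case of a result that uses no structure.

**Theorem 2** Let $F(t,x)=\sum_{i=1}^qx_iF_i(t)$, where the $F_i(t)$ are Hermitian $m\times m$ matrices with $\|F_i(t)\|\le1$ for real $t$. Suppose that the real and imaginary parts of their entries are rational functions of degree at most $n$, where $n\ge1$. Let $0<\varepsilon\le1/2$, and suppose that for every real $t$ some $x\in\mathbb R^q$ satisfies $|x|\le1$ and $F(t,x)\succeq\varepsilon I$.

Then there is $x(\cdot)\in\mathcal R^q$, with components of degree at most $Cn\log^2(1/\varepsilon)$, such that $F(t,x(t))\succ0$ on $\bar{\mathbb R}$. Here $C$ depends only on $m$ and $q$.

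Neither theorem requires the poles of the data to keep a prescribed distance from the frequency axis.

The proofs rest on ten lemmas. Lemma 1 makes some reductions. Lemmas 2–4 give Theorem 1(i), Lemmas 5–7 give Theorem 2, and Lemmas 8–10 give the lower bound.

**Lemma 1** (i) Suppose that $W(\omega)$ is a multiplier of $H(j\omega)$ for all $\omega\in\bar{\mathbb R}$, and that its real coordinates belong to $\mathcal R$ and have degree at most $d$. Then $H$ has a rational multiplier of order at most $Cd$.

(ii) It suffices to prove Theorem 1(i) for the structures
$$(1;k),\qquad(0;2,k),\qquad(0;1,1,k),\qquad k\ge1,\tag{2}$$
and the lower bound in Theorem 1(ii) for the structures
$$(2;\varnothing),\qquad(1;1,1),\qquad(0;3,3),\qquad(0;1,2,2),\qquad(0;1,1,1,1).\tag{3}$$

**Proof** (i) Since $H(-j\omega)=\overline{H(j\omega)}$, the matrix $W(\omega)+\overline{W(-\omega)}$ is also a multiplier of $H(j\omega)$. As a function of $s=j\omega$ it has real coefficients.

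(ii) Suppose that one structure is obtained from another by deleting channels. An admissible plant $H$ for the smaller structure gives the plant $H\oplus\|H\|_\infty I$ for the larger one, with the same order and margin. Every rational multiplier of the latter restricts to one of $H$. Hence upper bounds pass to smaller structures, and lower bounds pass to larger ones.

If $\nu\le2$, then either $r=1$ and $f\le1$, or $r=0$ and at most two channels lie outside a largest block. Such a structure is contained in one of (2).

If $\nu\ge3$, one of five cases occurs:

- $r\ge2$;
- $r=1$ and $f\ge2$;
- $r=0$, $f=2$, and both blocks have size at least 3;
- $r=0$, $f=3$, and two blocks have size at least 2;
- $r=0$ and $f\ge4$.

These contain the respective structures in (3). ∎

The next lemma is the source of the margin-independent bounds. We deform the problem and count contacts at the first failure. This strategy is used for segments in [8], and the final perturbation is the classical one from Chebyshev rational approximation.

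**Lemma 2** Let $g(\omega,u)$ be a monic cubic in $u$. Suppose that its coefficients belong to $\mathcal R$ and have a common denominator $A_0$ of degree $p$ that is positive on $\mathbb R$. Suppose also that for every $\omega\in\bar{\mathbb R}$ its roots are real and satisfy $u_1\le u_2<u_3$. Then some $u\in\mathcal R$ of degree at most $p$ satisfies $u_2<u<u_3$ on $\bar{\mathbb R}$.

**Proof** For $\lambda\ge0$ put $g_\lambda=g-\lambda\,\partial g/\partial u$. If $\lambda>0$, Rolle's theorem applied to $e^{-u/\lambda}g$ places the roots of $g_\lambda$ in $[u_1,u_2]$, $(u_2,u_3)$ and $(u_3,\infty)$. So every $g_\lambda$ satisfies the hypotheses.

Let $\Lambda$ be the set of $\lambda\ge0$ for which the conclusion holds for $g_\lambda$. It is open in $[0,\infty)$. The largest root tends uniformly to infinity with $\lambda$, so a constant $u$ works for large $\lambda$. It remains to prove that $\Lambda$ is closed.

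Let $\lambda_i\in\Lambda$ tend to $\lambda$, with solutions $P_i/Q_i$. These solutions are uniformly bounded. Normalize the coefficient vectors of the pairs $(P_i,Q_i)$ and pass to a convergent subsequence. The limit denominator is nonzero, because $|P_i|\le\mathrm{const}\cdot|Q_i|$ on $\mathbb R$.

Outside a finite set, the limit quotient $u$ lies in the closed interval between the two largest roots of $g_\lambda$. It is therefore bounded, belongs to $\mathcal R$, and lies in that interval everywhere. Write $u=P/Q$ in lowest terms, with $Q>0$ and $\deg P\le\deg Q=e\le p$. Both $e$ and $p$ are even.

Call $\omega$ a *contact* if $u(\omega)$ is an endpoint of the interval. The polynomial
$$A_0Q^3\,g_\lambda(\omega,P/Q)$$
has degree at most $p+3e$, is nonpositive on $\mathbb R$, and vanishes at the finite contacts. If it is identically zero, then by connectedness $u$ is always the lower endpoint or always the upper one. Adding a small constant of the proper sign then gives $\lambda\in\Lambda$.

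Otherwise there are finitely many contacts. After a real Möbius change of $\omega$, we may assume that $\infty$ is not among them. Each contact is a zero of even order, so their number is at most
$$(p+3e)/2\le p+e.$$
Choose a polynomial $h$ of degree at most $p+e$ that equals $1$ at the lower contacts and $-1$ at the upper ones. Since $P$ and $Q$ are coprime, we can solve $\tilde PQ-P\tilde Q=h$ with $\deg\tilde Q<e$ and $\deg\tilde P\le p$.

With $E=(1+\omega^2)^{(p-e)/2}$, put
$$u_\eta=\frac{EP+\eta\tilde P}{EQ+\eta\tilde Q}=u+\frac{\eta h}{Q(EQ+\eta\tilde Q)}.$$
For small $\eta>0$ this function belongs to $\mathcal R$ and has degree at most $p$. The correction is uniformly small, and it points into the interval on a fixed neighborhood of each contact. Thus $u_\eta$ lies strictly inside everywhere, and $\lambda\in\Lambda$. ∎

For a quartic the same count is not sufficient. The quartics that we meet can, however, be reduced to their resolvent cubics.

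**Lemma 3** Let $g(\omega,x)$ be a monic quartic in $x$ whose coefficients belong to $\mathcal R$ and have degree at most $p$. Suppose that for each $\omega\in\bar{\mathbb R}$ it is positive on a nonempty bounded open interval $I(\omega)$ and vanishes at both ends. Then some $x\in\mathcal R$ of degree at most $Cp$ satisfies $x(\omega)\in I(\omega)$ on $\bar{\mathbb R}$.

**Proof** The quartic is positive on $I(\omega)$ and near $\pm\infty$. Each side of $I(\omega)$ therefore contains a positive even number of roots, counted with multiplicity. So the roots are $x_1\le x_2<x_3\le x_4$, and $I(\omega)=(x_2,x_3)$.

Translate by the mean of the roots, so that $g=x^4+c_2x^2+c_1x+c_0$. Put
$$\alpha=x_3+x_4,\qquad\beta=x_2+x_4,\qquad\gamma=x_1+x_4 .$$
Then $\alpha>\beta\ge|\gamma|$ and $\alpha\beta\gamma=-c_1$. The interval $I(\omega)$ has midpoint $-\gamma/2$ and length $\alpha-\beta$.

The resolvent cubic
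$$u^3+2c_2u^2+(c_2^2-4c_0)u-c_1^2$$
has roots $\gamma^2\le\beta^2<\alpha^2$. Lemma 2 gives $u\in\mathcal R$ of degree at most $Cp$ with $\beta^2<u<\alpha^2$.

Take $x=c_1/(2u)$, which belongs to $\mathcal R$. Where $\gamma=0$, this is the midpoint. Elsewhere $\beta>0$, and
$$\Big|x+\frac\gamma2\Big|=\frac{|\gamma|}2\Big|1-\frac{\alpha\beta}u\Big|<\frac{|\gamma|}2\cdot\frac{\alpha-\beta}\beta\le\frac{\alpha-\beta}2.\qquad∎$$

**Lemma 4** Theorem 1(i) holds for the structures (2).

**Proof** Normalize the multiplier to be $1$ on the last block. Let $\ell\in\{1,2\}$ be the number of other channels. Add $\ell$ channels to the last block and replace $H$ by
$$\hat H=\begin{pmatrix}H&\eta U\\0&I_\ell\end{pmatrix},$$
where $U$ consists of the first $\ell$ columns of $I_m$. Finitely many constant multipliers of $H$ cover all frequencies, so $\hat H$ is admissible for small $\eta>0$. Its multipliers restrict to multipliers of $H$.

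Write an input of $\hat H$ as $x=(v,x',x'')$, with $v,x''\in\mathbb C^\ell$. Let $y$ consist of the first $\ell$ outputs. Since $\eta\ne0$, we may use $(v,y,x')$ as coordinates. Then
$$2\operatorname{Re}x^*W\hat Hx=2\sum_{i\le\ell}\operatorname{Re}(w_i\bar v_iy_i)+\Phi(v,y,x'),$$
where the Hermitian form $\Phi$ does not depend on the $w_i$. By admissibility, $\Phi$ is positive definite on the subspace $v=y=0$.

Eliminating $x'$ by a Schur complement turns $\operatorname{He}(W\hat H)\succ0$ into
$$S(\omega)+\bigoplus_{i\le\ell}\begin{pmatrix}0&w_i\\\bar w_i&0\end{pmatrix}\succ0.\tag{4}$$
The real and imaginary parts of the entries of $S$ belong to $\mathcal R$ and have degree at most $Cn$.

On a dynamic channel, (4) already implies $w_i>0$. Indeed, it gives $w_i\operatorname{Re}H_{ii}>0$, and admissibility gives $\operatorname{Re}H_{ii}>0$. Put $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

*Case $(1;k)$.* Condition (4) describes the disc $|w_1+S_{12}|^2<S_{11}S_{22}$, which meets the open right half-plane. Take $w_1=u-j\operatorname{Im}S_{12}$. The required values of $u$ are exactly those between the two largest roots of
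$$u\big((u+\operatorname{Re}S_{12})^2-S_{11}S_{22}\big).$$
All three roots are real and the largest is simple, so Lemma 2 applies.

*Case $(0;2,k)$.* Here $w_1=w_2=x$. The feasible values of $x$ form a bounded open interval. The monic quartic $\det(S+x(J\oplus J))$ is positive on it and vanishes at its ends, so Lemma 3 applies.

*Case $(0;1,1,k)$.* Let $S_1,S_2$ be the diagonal $2\times2$ blocks of $S$. Let $\Omega$ be the set of real pairs $(w_1,w_2)$ satisfying (4). It is bounded, open and convex. Let $I$ be its projection on the $w_2$-axis.

The determinant $\Psi$ of the matrix in (4) has degree two in each variable. Its discriminant with respect to $w_1$ is
$$\Delta(w_2)=(\partial_1\Psi)^2-2\Psi\,\partial_1^2\Psi,$$
a polynomial of degree at most four. We check three facts about it.

First, on $\Omega$ we have $\Psi>0$ and $\partial_1^2\Psi=-2\det(S_2+w_2J)<0$. Hence $\Delta>0$ on $I$.

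Second, let $w_2$ be an endpoint of $I$. For some $w_1$, the matrix in (4) is positive semidefinite and singular. If $\partial_1\Psi\ne0$ there, this matrix has rank three, and a small change of $w_1$ makes it positive definite. This is impossible, so $\Delta(w_2)=0$.

Third, the coefficient of $w_2^2$ in $\Psi$ is $-\psi(w_1)$, where $\psi=\det(S_1+w_1J)$. The coefficient of $w_2^4$ in $\Delta$ is therefore $\psi'^2+4\psi$. Evaluating at a point of $\Omega$ shows that it is positive.

Divide $\Delta$ by this coefficient and apply Lemma 3. This gives $w_2\in\mathcal R$ of degree at most $Cn$ with values in $I$. The feasible values of $w_1$ then form the interval between the two roots of $\Psi(\cdot,w_2)$. Its midpoint belongs to $\mathcal R$ and has degree at most $Cn$.

In all three cases, Lemma 1(i) finishes the proof. ∎

We turn to Theorem 2. Geometric subdivision near singularities goes back to the work of Newman [15] and Gonchar [16] on rational approximation. Coverings of algebraic functions by discs and annuli appear in the parametrization theorems of Yomdin [17] and of Binyamini and Novikov [18]. We need a version whose cost is linear in $n$.

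We use Schottky's theorem [19] in the following form. If a function is holomorphic in a disc, omits the values $2$ and $3$, and has modulus at most $1$ at the center, then it is bounded by an absolute constant on the concentric disc of half the radius.

**Lemma 5** Under the hypotheses of Theorem 2, there are a real analytic map $\xi:\mathbb R\to\mathbb R^q$ and a finite set $S\subset\mathbb C\setminus\mathbb R$ with the following properties. The set $S$ is closed under conjugation, contains $\pm j$, and has at most $Cn$ points. With $\rho(t)=\operatorname{dist}(t,S)$:

(i) $|\xi(t)|=1$ and $F(t,\xi(t))\succeq(\varepsilon/m)I$.

(ii) For each real $t$, the map $\xi$ extends holomorphically to $|z-t|\le\rho(t)/2$, and $|\xi|\le C$ there.

(iii) Suppose that $t_0$ is real and that the annulus $d<|z-t_0|<g/2$ misses $S$, where $d>0$ and $g=\infty$ is allowed. Then there are constant matrices $F_i^0$ such that, for real $t$ with $Cd\le|t-t_0|\le g/C$,
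$$\|F_i(t)-F_i^0\|\le C\Big(\frac d{|t-t_0|}+\frac{|t-t_0|}g\Big).$$

**Proof** Let $\xi(t)$ be the unique maximizer of $\log\det F(t,x)-m|x|^2/2$ on $\{x:F(t,x)\succ0\}$. The Hessian is negative definite, so $\xi$ is real analytic. The optimality condition is
$$\operatorname{tr}\big(F(t,\xi)^{-1}F(t,x)\big)=m\,\xi\cdot x\qquad\text{for all }x.$$
Taking $x=\xi$ gives $|\xi|=1$. Taking for $x$ the vector in the hypothesis gives $\varepsilon\operatorname{tr}F(t,\xi)^{-1}\le m$. This proves (i).

Each $\xi_i$ is a semialgebraic function of the entries of $F_1,\dots,F_q$, and this function depends only on $m$ and $q$. Fix finitely many polynomials whose signs describe its graph. For given data, the value $\xi_i$ is an isolated point of the fiber. So one of these polynomials vanishes at $\xi_i$ without vanishing on the whole fiber.

Some one polynomial does this for uncountably many $t$. Substitute the $F_i(t)$ into it and clear denominators. By analyticity we obtain a nonzero polynomial $P_i(t,x)$ with
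$$P_i(t,\xi_i(t))\equiv0,\qquad\deg_xP_i\le C,\qquad\deg_tP_i\le Cn.$$
Passing to a factor, we may take $P_i$ irreducible.

Let $S$ consist of $\pm j$ and the non-real points in the following list, together with their conjugates:

- the zeros of the leading coefficient and of the discriminant of each $P_i$ with respect to $x$;
- the zeros of $P_i(t,2)$ and $P_i(t,3)$;
- the solutions of $h=2,3,\infty$, where $h$ ranges over the rational functions giving the real and imaginary parts of the entries of the $F_i$.

None of these equations is an identity, because $P_i$ is irreducible and $|\xi_i|,|h|\le1$ on $\mathbb R$. So $|S|\le Cn$.

The upper and lower halves of the disc $|z-t|<\rho(t)$ are simply connected and miss $S$. Hence $\xi_i$ continues from the diameter to the whole disc, and omits $2$ and $3$ there. Schottky's theorem gives (ii).

For (iii), apply Schottky's theorem to $\zeta\mapsto h(t_0+e^\zeta)$ on discs of radius $2\pi$ with real centers. This gives $|h|\le C$ on
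$$e^{2\pi}d\le|z-t_0|\le e^{-2\pi}g/2.$$
Cauchy's estimates for the Laurent coefficients then give (iii), with $F_i^0$ formed from the constant terms. ∎

We cover $\mathbb R$ by sets of two kinds.

First, divide $\mathbb R$ into consecutive intervals $I_l=[t_l,t_{l+1}]$, $l\in\mathbb Z$, with $\int_{I_l}dt/\rho=1/100$. Put $\rho_l=\rho(t_l)$. Since $\rho$ is 1-Lipschitz, it varies on $I_l$ by a factor of at most $e^{1/100}$. Hence $\rho_l/102\le|I_l|\le\rho_l/98$.

Second, fix an integer $k\ge5$. For a nonempty set $T\subseteq S$ closed under conjugation, let $d_T$ be its diameter and let $g_T$ be its distance from $S\setminus T$, with $g_S=\infty$. Let $t_T$ be the real part of one of its points. Call $T$ a *cluster* if $g_T\ge2^{2k+1}d_T$, and in that case put
$$E_T=\{t\in\mathbb R:\;2^kd_T\le|t-t_T|\le2^{-k}g_T\}.$$
The points of a cluster lie within $d_T$ of $t_T$. All other points of $S$ are at distance at least $g_T/2$ from $t_T$.

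**Lemma 6** There are at most $2|S|$ clusters. The sets $E_T$ are disjoint, and $\rho(t)\ge|t-t_T|/2$ on $E_T$. At most $Ck|S|$ of the intervals $I_l$ are not contained in $\bigcup E_T$.

**Proof** If two clusters meet and $d_T\le d_{T'}$, every point of $T$ is at distance less than $g_{T'}$ from $T'$. Thus $T\subseteq T'$. A family of nonempty sets that are pairwise nested or disjoint has at most $2|S|$ members.

For $t\in E_T$, the distances from $t$ to the points of $T$ lie between $(1-2^{-k})|t-t_T|$ and $(1+2^{-k})|t-t_T|$. The distances to the other points of $S$ are at least $(2^{k-1}-1)|t-t_T|$. This gives the bound on $\rho$. It also shows that
$$T=\{z\in S:|z-t|<2\rho(t)\},$$
so the sets $E_T$ are disjoint.

For the last assertion, choose sets $S_i\subseteq S$, $i\in\mathbb Z$, such that $S_{i+1}\subseteq S_i$ and $S_i$ is maximal among subsets with mutual distances at least $2^i$. One starts with a single point for large $i$ and extends it as $i$ decreases. Every point of $S$ is at distance less than $2^i$ from $S_i$.

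Put $L=k+5$. Let $t\notin\bigcup E_T$, and let $2^i\le\rho(t)<2^{i+1}$. Choose $z\in S_{i-L}$ with $|t-z|<2^{i+2}$. We claim that another point $z'\in S_{i-L}$ satisfies $|z'-z|<2^{i+L}$.

Suppose not, and let $T=\{w\in S:|w-z|<2^{i-L}\}$. Every point of $S\setminus T$ is then at distance more than $2^{i+L}-2^{i-L}$ from $z$. The conjugates of the points of $T$ lie within $2^{i+4}$ of $z$, so they belong to $T$. Moreover,
$$d_T\le2^{i-L+1},\qquad g_T\ge2^{i+L-1},\qquad 2^{i-1}\le|t-t_T|\le2^{i+3}.$$
Thus $T$ is a cluster and $t\in E_T$. This contradiction proves the claim.

Put $Z_i=S_{i-L}\setminus S_{i+L+1}$. If $z\notin Z_i$, then $z'\in Z_i$, and $z$ is the only point of $S_{i+L+1}$ at distance less than $2^{i+L}$ from $z'$. For a given $i$ there are therefore at most $2|Z_i|$ possibilities for $z$.

Each pair $(i,z)$ accounts for at most $C$ intervals, since these have length at least $2^i/C$ and come within $2^{i+2}$ of $z$. Finally, $\sum_i|Z_i|\le(2L+1)|S|$. ∎

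For real $t$ and $E\subseteq\mathbb R$, put
$$\mu_t(E)=\int_E\frac{dv}{(|t-v|+\rho(t))^3},\qquad\text{so that}\qquad\mu_t(\mathbb R)=\rho(t)^{-2}.$$

**Lemma 7** Suppose that $2^k\ge C/\varepsilon$ with $C$ large enough. Let $E$ be one of the sets $I_l$ or $E_T$. Then there is $x_E\in\mathcal R^q$ of degree at most $Ck$, with $x_E(t)=O(t^{-2})$ at infinity, such that for all real $t$,
$$F(t,x_E(t))\succeq\Big(\frac{\varepsilon\,\mathbf 1_E(t)}{C\rho(t)^2}-C2^{-k}\mu_t(E)\Big)I.\tag{5}$$

**Proof** Let $E=I_l$ and put $u=64(t-t_l)/\rho_l$. Let $\pi$ be the Taylor polynomial of $\xi$ at $t_l$ of degree $k$, and take
$$x_E(t)=\frac{\pi(t)}{\rho_l^2\,(1+u^{2k+4})}.$$
By Lemma 5(ii), $|\pi-\xi|\le C16^{-k}$ for $|u|\le2$, and $|\pi|\le C|u|^k$ for $|u|\ge2$.

For $|u|\le2$ we therefore have $F(t,\pi(t))\succeq(\varepsilon/2m)I$. Since $|u|\le1$ on $E$, this proves (5) in that range.

For $|u|\ge2$ we have $|x_E|\le C2^{-k}\rho_l^{-2}|u|^{-3}$. Also $|t-v|+\rho(t)\le2\rho_l|u|$ for $v\in E$, so $\mu_t(E)\ge C^{-1}\rho_l^{-2}|u|^{-3}$. This proves (5) in the remaining range.

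Now let $E=E_T$. Put $y=t-t_T$, $r_1=2^kd_T$ and $r_2=2^{-k}g_T$, so that $r_2\ge2r_1$. Take
$$x_E(t)=\frac{\xi(t_T+r_1)}{y^2\big(1+(r_1/y)^{2k+2}+(y/r_2)^{2k+2}\big)}.$$
The singularity at $y=0$ is removable.

For $r_1/2\le|y|\le2r_2$, Lemma 5(iii) gives $\|F_i(t)-F_i(t_T+r_1)\|\le C2^{-k}$. Hence $F(t,\xi(t_T+r_1))\succeq(\varepsilon/2m)I$. On $E$ the denominator is at most $3y^2\le12\rho(t)^2$. This proves (5) in that range.

For the other two ranges we use $\rho(t)\le|y|+d_T$.

- If $|y|<r_1/2$, then $|x_E|\le4^{-k}r_1^{-2}$. Integration over $t_T+[r_1,2r_1]$ gives $\mu_t(E)\ge C^{-1}r_1^{-2}$.
- If $|y|>2r_2$, then $|x_E|\le4^{-k}r_2|y|^{-3}$. Integration over $t_T+[r_2/2,r_2]$ gives $\mu_t(E)\ge C^{-1}r_2|y|^{-3}$.

So (5) holds in these ranges too. ∎

**Proof of Theorem 2** Take all the sets $E_T$, and all the intervals $I_l$ not contained in their union. By Lemma 6 these are at most $Ckn$ sets. They cover $\mathbb R$, and almost every point lies in at most two of them. Put
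$$x(t)=(1+t^2)\sum_Ex_E(t).$$
Then $x\in\mathcal R^q$, and its degree is at most $Ck^2n$. Summing (5) gives
$$F(t,x(t))\succeq\frac{1+t^2}{\rho(t)^2}\Big(\frac\varepsilon C-2C2^{-k}\Big)I.$$
The first factor is at least $1$, because $j\in S$. Choose $k=\lceil\log_2(C'/\varepsilon)\rceil$ with $C'$ sufficiently large. The lower bound is then uniformly positive, and it persists at $t=\infty$. ∎

For the lower bound we construct plants whose multipliers must stay very near a subspace on one side of a frequency, and must leave it on the other side.

**Definition 3** A *switch* for a structure consists of three objects:

- admissible plants $H_\delta(s)$, $0<\delta\le1/2$, jointly rational in $\delta$ and $s$;
- a continuous semialgebraic matrix function $K(\delta,\omega)$ on $[0,1/2]\times[3/4,5/4]$;
- a real subspace $V\subset\mathcal L$.

They must satisfy the following conditions.

(i) For $\delta>0$, the matrices $H_\delta(j\omega)$ and $K(\delta,\omega)$ have the same multipliers.

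(ii) For $\omega>1$, every weak multiplier of $K(0,\omega)$ lies in $V$.

(iii) For $\omega<1$, no nonzero weak multiplier of $K(0,\omega)$ lies in $V$.

**Lemma 8** If a structure has a switch, the lower bound in Theorem 1(ii) holds for it.

**Proof** We use the following fact [20]: a positive semialgebraic function of $\eta>0$ exceeds some fixed power of $\eta$ for all small $\eta$.

Give $\mathcal L$ a Euclidean norm, and put $\phi(W)=\operatorname{dist}(W,V)^2/|W|^2$. Let $Z$ be the compact semialgebraic set of triples $(\delta,\omega,W)$ in which $W$ is a weak multiplier of $K(\delta,\omega)$ of norm one.

By Definition 3(iii), $\phi$ has a positive minimum on the part of $Z$ where $\delta=0$ and $\omega\le1-\eta$. This minimum exceeds $\eta^a$ for some fixed positive integer $a$ and all small $\eta$.

Now consider the points of $Z$ that violate one of the conditions
$$\phi(W)>\eta^a\quad\text{if }\omega\le1-\eta,\qquad\qquad\phi(W)<\eta^{a+1}\quad\text{if }\omega\ge1+\eta.\tag{6}$$
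They form a compact set on which $\delta\ne0$. The least value of $\delta$ on this set, taken to be $1/2$ if the set is empty, is a positive semialgebraic function of $\eta$. So (6) holds for $\delta=\eta^b$, with a fixed integer $b$ and all small $\eta$.

The margin of $H_{\eta^b}$ is also positive and semialgebraic. It is therefore at least $\eta^c$ for a fixed $c$. Given a small $\varepsilon$, take $\eta=\varepsilon^{1/c}$ and $\delta=\eta^b$.

Let $n_0$ bound the orders of the $H_\delta$, and put $k=\lfloor n/n_0\rfloor$. Define the reactance function $\beta_k$ by
$$\frac{1-\beta_k(s)}{1+\beta_k(s)}=\Big(\frac{1-s}{1+s}\Big)^k.$$
It maps the right half-plane into itself and covers $j\bar{\mathbb R}$ exactly $k$ times. Hence $H_\delta(\beta_k(s))$ is a plant of order at most $n$ and margin at least $\varepsilon$.

Let $W$ be a rational multiplier of this plant, of order $N$. Then $\phi(W(j\omega))$ is a rational function of $\omega$ of degree at most $4N$. Put
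$$R(y)=\prod_{\beta_k(j\omega)=jy}\phi(W(j\omega)).$$
This is a rational function of $y$. Its order of vanishing at any point is the sum of the orders at the preimages, so its degree is also at most $4N$. By (6),
$$R(1-t)\ge\eta^{ak},\qquad 0\le R(1+t)\le\eta^{(a+1)k}\qquad(\eta\le t\le1/4).\tag{7}$$

We finish with Newman's integral argument [15]. For every complex $\zeta$,
$$\int_0^\infty\Big|\log\Big|\frac{t+\zeta}{t-\zeta}\Big|\Big|\frac{dt}t\le\int_0^\infty\log\Big|\frac{t+1}{t-1}\Big|\frac{dt}t=\frac{\pi^2}2 .$$
Indeed, replacing $\zeta$ by $|\zeta|$ can only increase the integrand, and the integral is invariant under scaling.

The function $\log\big(R(1-t)/R(1+t)\big)$ is a signed sum of at most $8N$ such logarithms. Integrating it over $[\eta,1/4]$ against $dt/t$ and using (7) gives
$$k\,\log\frac1\eta\,\log\frac1{4\eta}\le4\pi^2N.$$
This is the required bound. ∎

**Lemma 9** The structures $(2;\varnothing)$ and $(1;1,1)$ have switches.

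**Proof** In the two respective cases, put
$$Y(s)=\Big(\frac{3s+1}{s+2}\Big)^2,\qquad\qquad Y(s)=\begin{pmatrix}1&2\sqrt2/(1+s)\\0&1\end{pmatrix}.$$
For $\operatorname{Re}s\ge0$, the least eigenvalue of $\operatorname{He}Y(s)$ has the sign of
$$3|s|^2+7\operatorname{Re}s+2-5|\operatorname{Im}s|,\qquad\text{respectively}\qquad|1+s|^2-2 .$$
In both cases it is positive when $\operatorname{Re}s>0$ and $|s|\ge1$. It is negative when $s=j\omega$ with $3/4\le\omega<1$.

On the closed right half-plane, $Y$ has a bounded multiplier $W_0$ with $\operatorname{He}(W_0Y)$ uniformly positive definite. One may take $W_0=(s+2)/(3s+1)$ and $W_0=\operatorname{diag}(1,3)$, respectively.

Let $e$ be the vector of ones of the size of $Y$. For a small constant $\gamma>0$, put
$$H_0(s)=\begin{pmatrix}1+s^2&(1+s^2)e^T\\\gamma s\,e&\gamma s\,ee^T+Y(s)\end{pmatrix}.$$
The first channel is a real gain. Write $W=\operatorname{diag}(w,W')$ and $x=(x_1,x')$. With $z=w(1+s^2)$ and the new coordinate $v=x_1+e^Tx'$, we have
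$$x^*WH_0x=z|v|^2+x'^*(\gamma sW'e-ze)\,v+x'^*W'Yx'.\tag{8}$$

The matrix $H_0(s)$ has a multiplier whenever $\operatorname{Re}s>0$.

- If $|s|\ge1$, take $W'=I$ and $w=\gamma/(s+1/s)$. Then $z=\gamma s$, and the middle term of (8) vanishes.
- If $|s|<1$, take $W'=W_0$ and $w=\gamma/(1+s^2)$. The real part of (8) is at least $\gamma|v|^2-C\gamma|x'||v|+C^{-1}|x'|^2$. This is positive definite when $\gamma$ is small enough.

In both cases $\operatorname{Re}w>0$. Now put
$$H_\delta(s)=H_0\Big(\frac{s+\delta}{1+\delta s}\Big),\qquad K(\delta,\omega)=H_\delta(j\omega),\qquad V=\{W:W'\in\mathbb R I\}.$$
For $0<\delta\le1/2$, the substitution maps the closed right half-plane, including $\infty$, onto a compact subset of the open one. So $H_\delta$ is an admissible plant.

Let $W$ be a weak multiplier of $H_0(j\omega)$.

If $\omega>1$, then $\operatorname{Re}z=(1-\omega^2)\operatorname{Re}w\le0$. By (8), $\operatorname{Re}z=0$ and $j\gamma\omega W'e=ze$. Hence $W\in V$.

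If $3/4\le\omega<1$ and $W'=dI$ with $d$ real, then $d\ge0$ and $d\operatorname{He}Y\succeq0$. Thus $d=0$. The middle term of (8) must now vanish, so $z=0$ and $W=0$. ∎

**Lemma 10** The structures $(0;3,3)$, $(0;1,2,2)$ and $(0;1,1,1,1)$ have switches.

**Proof** For each structure we first construct a real polynomial matrix $A(\tau)$, a number $0<\tau_0<1$ and a subspace $V$ such that, for $|\tau|\le\tau_0$:

(a) $A(\tau)$ has a positive definite weak multiplier;

(b) if $\tau>0$, every weak multiplier lies in $V$;

(c) if $\tau<0$, no nonzero weak multiplier lies in $V$.

All matrices here are real, so quadratic forms need only be tested on real vectors.

*Structure $(0;3,3)$.* Let $a,b\ge0$ be the entries of $W$ on the two blocks. Put $l=1-\tau^3$ and
$$B=\begin{pmatrix}1+l&2\\2l&1+l\end{pmatrix},\qquad T_l=\begin{pmatrix}1&0\\2l&1\end{pmatrix}.$$
The matrix $\operatorname{diag}(a,b)$ is a weak multiplier of $B$ exactly when $\sqrt a$ lies between $\sqrt b$ and $l\sqrt b$. It is a weak multiplier of $T_l$ exactly when $\sqrt a\ge l\sqrt b$.

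Take $A=B\oplus T_1\oplus T_l$. Assign the first channel of each summand to the first block, and the second channel to the second block. The weak multipliers are then given by
$$\sqrt a=\sigma\sqrt b,\qquad\sigma=\max(1,l).\tag{9}$$
Properties (a)–(c) follow with $V=\{a=b\}$.

*Structure $(0;1,2,2)$.* Replace $T_1\oplus T_l$ by
$$\begin{pmatrix}1&0&0\\2\tau&1&0\\2l&-\tau^2&1\end{pmatrix},$$
on which $W$ acts as $\operatorname{diag}(a,d,b)$. For $\tau\ne0$ substitute $x_2=\tau(u-x_1)$. The quadratic form of this summand becomes
$$ax_1^2+d\tau^2(u^2-x_1^2)+b\big(x_3^2+2x_3(\alpha x_1+\beta u)\big),\qquad\alpha=\frac{l+1}2,\quad\beta=\frac{l-1}2.$$
Setting $u=\pm x_1$ gives the forms of $T_l$ and $T_1$. So (9) is still necessary. If $a=b=0$, the form also forces $d=0$. This proves (b) and (c), again with $V=\{a=b\}$.

For (a), note that $\sigma=\alpha+|\beta|$. Take $b=1$, $a=\sigma^2$ and $d=\sigma|\beta|/\tau^2$. The form is nonnegative, because
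$$\sigma(\alpha x_1^2+|\beta|u^2)\ge(\alpha x_1+\beta u)^2$$
by the Cauchy–Schwarz inequality. At $\tau=0$, take $W=I$.

*Structure $(0;1,1,1,1)$.* Label the coordinates $0,1,2,3$, and regard the labels as binary vectors of length two. We work in the orthonormal basis given by the Hadamard matrix $\big(\tfrac12(-1)^{a\cdot b}\big)_{a,b}$. In this basis the diagonal matrices become the matrices $\sum_{i=0}^3d_iP_i$, where $P_i$ permutes the coordinates by adding $i$ to the label, digitwise modulo two.

Define $y=A(\tau)x$ in this basis by
$$y_0=x_0+2x_1+\tau x_2,\qquad y_1=-2x_0+\tau^3x_1-x_3,\qquad y_2=-\tau x_0,\qquad y_3=x_1 .$$
The quadratic form of $WA$ is $\sum d_iQ_i$, where $Q_i=x^TP_iy$. We have
$$Q_0=x_0^2+\tau^3x_1^2,$$
and, up to terms divisible by $x_0$,
$$\begin{aligned}
Q_1&\equiv2x_1^2+(1+\tau)x_1x_2,\\
Q_2&\equiv x_1^2+2x_1x_2+\tau^3x_1x_3+\tau x_2^2-x_3^2,\\
Q_3&\equiv\tau^3x_1x_2+2x_1x_3+(\tau-1)x_2x_3 .
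\end{aligned}$$

Let $V=\{d_2=0\}$. The coefficients of $x_2^2$ and $x_3^2$ in the form are $\tau d_2$ and $-d_2$. This proves (b).

If $d_2=0$, the coefficients of $x_2x_3$ and $x_1x_2$ must vanish as well. This gives $d_3=0$ and then $d_1=0$. For $\tau<0$ the form $Q_0$ is indefinite, so $d_0=0$. This proves (c).

For (a), take $W=I$ when $\tau\ge0$. When $\tau<0$, take
$$(d_0,d_1,d_2,d_3)=\Big(1,\ \frac{2\tau^2}{1+\tau},\ -\tau^2,\ 0\Big).$$
The form is then
$$x_0^2+\tau^3x_1^2+\tau^2\Big[\frac{3-\tau}{1+\tau}x_1^2+|\tau|x_2^2+x_3^2-\tau^3x_1x_3+x_0L(x)\Big],$$
where $L$ is linear with bounded coefficients. For small $|\tau|$ this is at least
$$\tfrac12x_0^2+\tau^2x_1^2+|\tau|^3x_2^2+\tfrac12\tau^2x_3^2-C\tau^4|x|^2,$$
which is nonnegative. Also $W$ is close to $I$, so it is positive definite.

*Passage to stable plants.* In each of the three cases put
$$\tau(s)=\tau_0\frac{s^2+1}{s^2-1},\qquad M(s)=\big(I-A(\tau(s))\big)\big(I+A(\tau(s))\big)^{-1}.$$
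On the imaginary axis $\tau$ is real and $|\tau|\le\tau_0$. For $\omega>0$, the number $\tau(j\omega)$ has the sign of $\omega-1$.

By (a), $I+A$ is invertible on $j\bar{\mathbb R}$, so $M$ has no pole there. By (a) and (1), at every frequency some positive definite $D\in\mathcal L$ satisfies $M^*DM\preceq D$. In particular, the spectral radius of $M(j\omega)$ is at most one.

Choose a real scalar stable all-pass function $\theta$ whose zeros cancel the unstable poles of $M$. Put
$$H_\delta=\big(I-(1-\delta)\theta M\big)\big(I+(1-\delta)\theta M\big)^{-1}.$$
For $0\le t<1$, the function $\det(I+t\theta M)$ has no zero on $j\bar{\mathbb R}$. By homotopy from $t=0$, it has none in the right half-plane. Hence $H_\delta$ is a plant.

By (1), the multipliers of $H_\delta(j\omega)$ are the positive definite $D\in\mathcal L$ with $(1-\delta)^2M^*DM\prec D$. So $H_\delta$ is admissible, and its multipliers do not depend on $\theta$.

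Define $K(\delta,\omega)$ by the formula for $H_\delta(j\omega)$, with $\theta$ replaced by $1$. It is continuous up to $\delta=0$, because $I+M=2(I+A)^{-1}$ is invertible. Moreover $K(0,\omega)=A(\tau(j\omega))$. Properties (b) and (c) now give a switch. ∎

**Proof of Theorem 1** Part (i) follows from Lemmas 1 and 4. The lower bound in part (ii) follows from Lemmas 1 and 8–10.

For the upper bound, apply Theorem 2 to
$$F(\omega,W)=\operatorname{He}W\ \oplus\ \frac{\operatorname{He}(WH(j\omega))}{\|H\|_\infty},$$
with the real coordinates of $W$ as unknowns. The coefficient matrices have norm at most one, and the real and imaginary parts of their entries have degree at most $2n$. The hypothesis of Theorem 2 holds with $\varepsilon/\sqrt m$ in place of $\varepsilon$. Lemma 1(i) converts the solution into a rational multiplier. ∎

**Remark 1** The linear growth in Theorem 1(i) cannot be improved, unless the structure is a single dynamic block, in which case $W=I$ works. By deleting channels, it is enough to check two structures.

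For one real gain, take the scalar plant $Y$ of Lemma 9. It forces $\operatorname{Im}w_1$ to have opposite signs at $\omega=\pm5/6$.

For two scalar dynamic blocks, take
$$H=\begin{pmatrix}1&3/(s+1)\\3s/(s+9)&1\end{pmatrix}.$$
It is admissible because $|H_{12}H_{21}|\le9/10$ on the axis. It forces $w_1-w_2$ to have opposite signs at $\omega=0$ and $\omega=\infty$.

In either case, composition with $\beta_k$ forces $2k$ sign changes, and hence an order of at least $k$.

**Remark 2** Exactness of the test and boundedness of the order are different properties. The scaling bound equals the structured singular value when $2r+f\le3$ [4,21]. All structures with $\nu\le2$ satisfy this condition, but so do $(0;3,3)$ and $(0;1,2,2)$. For the latter two, $D$-scaling is exact at each frequency. Yet no fixed order of rational $D$-scaling certifies all admissible plants of a given, sufficiently large order.

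**Remark 3** Theorem 2 also applies to repeated scalar uncertainties and to rectangular blocks. Their scaling inequalities therefore have solutions of order $O(n\log^2(1/\varepsilon))$, with the margin normalized as in that theorem. We have not classified which of these further structures admit a margin-independent bound.

**Remark 4** The bilinear transformation preserves orders, margins and multipliers. Theorem 1 therefore holds in discrete time as well.

**Remark 5** The constants have not been optimized. For a single real gain, the segment theorem [7,8] is more precise than Theorem 1(i), since it gives order $n$.
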